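# The Price of Almost Sure Precision in Bipartite Tracking over Stochastic Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask how much control power a noisy network needs to keep every bipartite tracking error below $\epsilon$ with probability one. The followers are chains of $n$ integrators with independent Brownian noise in their output equations. They sense relative outputs over a structurally balanced signed graph of bounded degree. We prove a lower bound for every causal distributed protocol, including nonlinear and randomized protocols that exchange bits at prearranged times. The bound is expressed through connected distance-dominating sets. Under mutual sensing, explicit barrier controllers that send no bits match it up to logarithmic factors. This holds in the long run for $n=1$, and on finite horizons from zero initial state for every $n$. The first-order controller also tolerates unknown nonlinearities and actuator faults, and settles at a predefined time. For $N$ first-order agents on a $d$-dimensional lattice with the leader at a corner, the least power per agent, multiplied by $\epsilon^2$, has order $N^2$ for $d=1$, $N^{1/2}$ for $d=2$, between $\ln^2N$ and $\ln^3N$ for $d=3$, and $1$ for $d\ge4$.

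## I. INTRODUCTION

In bipartite consensus tracking (BCT), agents with cooperative and antagonistic links split into two groups, which follow a leader and its mirror image [1], [2]. Prescribed performance and funnel control add hard bounds on the errors [3], [4]. For deterministic platoons, hard spacing bounds can be enforced with inputs bounded independently of the platoon length [5].

Lewis [1] studies this objective for stochastic networks with actuator faults. There, a tangent transformation is used to confine each neighborhood error to a funnel. The grounded Laplacian is then inverted to bound the tracking errors, and arbitrary precision is obtained by narrowing the funnels. However, narrow funnels are expensive under noise, and the inversion loses a factor that grows with the network. It is natural to ask whether a better protocol could avoid this loss.

Two lines of work come closest to this question. The first concerns almost sure confinement by a single controller. Lifshits and Setterqvist [6] study the energy needed to pursue a Brownian motion, and Wang *et al.* [7] study set invariance with probability one. The second concerns network coherence. Bamieh *et al.* [8] show that, on $d$-dimensional tori, the error variance of first-order agents with bounded effort scales as $N$, $\ln N$ and $1$ for $d=1$, $d=2$ and $d\ge3$. Their feedback is linear, static and spatially invariant. Tegling *et al.* [9] extend these scalings to linear controllers with one local state. Such results do not apply to hard bounds, which require nonlinear feedback.

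The main contributions are as follows.

1) Let $\gamma_r$ be the fewest followers that form, with the leader, a connected set at distance less than $r$ from every follower. For order-$n$ integrator agents with relative sensing and bounded degree, every protocol with almost sure precision $\epsilon$, total power $\mathsf P$ and total clocked bit rate $\mathsf R$ satisfies
$$(\epsilon/r)^{4n-2}\,\mathsf P+(\epsilon/r)^2\,\mathsf R\ge c\,\gamma_r,\qquad r=1,2,\dots$$
To our knowledge, no earlier network limit of this kind covers arbitrary nonlinear controllers.

2) Under mutual sensing, funnels of unequal widths on a spanning tree attain this bound up to logarithmic factors. For $n\ge2$, this is proved on finite horizons from zero initial state.

3) On lattices led from a corner, first-order agents can keep a fixed precision with bounded average power if and only if $d\ge4$. If they observe only the summed neighborhood error, with mutual sensing, unit weights and one link to the leader, the cost per agent is at least $cN^2/\epsilon^2$ in every dimension.

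The lower bound combines ideas from other subjects. These are the shifting argument of clock synchronization [10], the rectangle property of communication protocols [11], and the freezing of variables [12], [13]. Related deformations are used for hard-core random surfaces [14]. The first-order upper bound uses the Brownian output theorem of [15], [16].

Section II gives preliminaries and Section III formulates the problem. Sections IV and V design and analyze the controllers. Section VI proves the lower bounds, Section VII treats examples, and Section VIII concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm, $|S|$ is the size of a set, and $\mathrm{KL}$ is relative entropy. Throughout, $p=4n-2$. Unless stated otherwise, the positive constants $c,C$ depend only on $n$ and the degree bound $\Lambda$ defined below.

## II. PRELIMINARY KNOWLEDGE

### A. Graph Theory

The followers form the set $\mathbb V=\{1,\dots,N\}$, and the leader is node $0$. The weight $a_{im}$ is nonzero when follower $i$ senses node $m$. Sensing is *mutual* if $a_{im}\ne0$ implies $a_{mi}\ne0$ for followers $i,m$.

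*Assumption 1:* Every follower has a path of sensing links to the leader. There are signs $\mathfrak s_i\in\{\pm1\}$, with $\mathfrak s_0=1$, such that $\operatorname{sgn}(a_{im})=\mathfrak s_i\mathfrak s_m$ on every link.

Distances, neighbors and connectivity refer to the underlying undirected graph. Let $D$ be the largest distance from the leader, and let every follower have degree at most $\Lambda-1$. The set $\mathcal N[i]$ consists of $i$ and its neighboring followers. For $S\subseteq\mathbb V$, put $S^+=\bigcup_{i\in S}\mathcal N[i]$.

*Definition 1:* For an integer $r\ge1$, a set $K\subseteq\mathbb V$ is an *$r$-backbone* if $K\cup\{0\}$ is connected and every follower is at distance less than $r$ from it. Let $\gamma_r$ be the least size of an $r$-backbone, and put
$$\Gamma_p=\max_{r\ge1}r^p\gamma_r .$$

*Definition 2:* Positive widths $w_i$ are *feasible* if every follower has a sensing path to the leader along which the followers' widths sum to at most $1$. Put
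$$\Omega_p=\min\Big\{\sum_iw_i^{-p}:\ w\text{ is feasible}\Big\}.$$

Paths of least total width can be chosen to form a tree, in which $i^-$ denotes the parent of $i$. Both $\Gamma_p$ and $\Omega_p$ are at least $N$.

*Lemma 1:* (a) Suppose that every follower has a sensing walk to the leader made of pieces, the $k$-th of which contains at most $\ell_k$ followers, all in a set $K_k$. Then
$$\Omega_p\le\Big(\sum_k(\ell_k^p|K_k|)^{1/(p+1)}\Big)^{p+1}.\tag{1}$$
(b) Under mutual sensing, $\Omega_p\le C\,\Gamma_p\ln^{p+1}(2D)$.

*Proof:* (a) Take $\tau_k$ proportional to $(\ell_k^p|K_k|)^{1/(p+1)}$, with sum $1$. The widths $w_i=\min\{\tau_k/\ell_k:i\in K_k\}$ are feasible. Moreover, $\sum_iw_i^{-p}\le\sum_k|K_k|(\ell_k/\tau_k)^p$, which equals the right side of (1).

(b) Let $B_k$ be a smallest $2^k$-backbone. Then $B_0=\mathbb V$, and $B_k$ is empty when $2^k>D$. Put $r=2^k$ and root a spanning tree of $B_k\cup\{0\}$ at the leader. Some residue class of depths modulo $r$ contains at most $\gamma_r/r$ followers. Mark these, and join each to $B_{k+1}\cup\{0\}$ by fewer than $2r$ edges.

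Let $K_k$ consist of $B_k$ and the followers on these paths, so $|K_k|\le3\gamma_r$. Every node of $B_k$ reaches a marked node or the leader in fewer than $r$ tree steps. Apply (a) with $\ell_k=3r$. ∎

### B. Probabilistic Tools

*Lemma 2:* The following facts are standard.

(a) [17] Shifting a Brownian motion with deterministic square-integrable drift by a path $\theta$, with $\theta(0)=0$ and $\int\|\dot\theta\|^2<\infty$, preserves null sets. If $\int\|\dot\theta\|^2\le1$, an event of probability $\eta$ has probability at most $2\sqrt\eta$ after the shift, by the Cauchy–Schwarz inequality.

(b) [18] For a Brownian motion $W$ and progressive $b$, the law of $W+\int b$ has relative entropy at most $\frac12E\int\|b\|^2$ with respect to Wiener measure. Also, $E_{\mathbb P}X\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\ln E_{\mathbb Q}\exp X$ for $X\ge0$.

(c) (Lovász local lemma [19]) Consider finitely many events determined by independent variables. Suppose that each has probability at most $q$ and shares variables with at most $m-1$ others. If $3qm\le1$, then with positive probability none occurs.

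(d) [20] Let $X$ be a centered continuous Gaussian process on $[0,T]$, with variance at most $\vartheta^2$ and $E|X_t-X_s|^2\le A|t-s|$. Then, for $x>0$,
$$\Pr\Big(\sup|X|>C\vartheta\sqrt{\ln(2+AT/\vartheta^2)}+x\Big)\le\exp(-x^2/2\vartheta^2).$$

The next lemma makes a family of local events individually likely by freezing few variables.

*Lemma 3:* Let $(\varpi_j)_{j\in S}$ be finitely many independent random elements. Let finitely many events $E_i$ each depend on at most $\Lambda$ of them, with $q=\Pr(\bigcap_iE_i)>0$. For every $\eta>0$ there is $F\subseteq S$ with
$$|F|\le(\Lambda+1)\eta^{-1}\ln(1/q)$$
such that, for a set of values of $\varpi_F$ of positive probability, $\Pr(E_i\mid\varpi_F)\ge1-\eta$ for all $i$.

*Proof:* Put $\beta=\eta/(\Lambda+1)$, $E_*=\bigcap_iE_i$ and $m(F)=\operatorname{ess\,sup}\Pr(E_*\mid\varpi_F)$. Choose $F$ maximizing $m(F)\exp(-\beta|F|)$. Comparison with the empty set gives $q\le\exp(-\beta|F|)$, which is the size bound.

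Add the variables of $E_i$ to $F$ to form $F'$. By maximality,
$$\Pr(E_*\mid\varpi_{F'})\le\exp(\beta\Lambda)\,m(F)\,1_{E_i}.$$
Take conditional expectations given $\varpi_F$. The event $\Pr(E_*\mid\varpi_F)>\exp(-\beta)m(F)$ has positive probability, and on it $\Pr(E_i\mid\varpi_F)\ge\exp(-\eta)\ge1-\eta$. ∎

### C. Performance and Barrier Functions

For a settling time $T_s>0$ we use the profile from [1], namely $\chi(t)=\exp(-t/(T_s-t))$ for $t<T_s$ and $\chi(t)=0$ afterwards.

Fix also a smooth, odd, increasing function $\alpha$ on $(-1,1)$, with $\alpha(s)=s$ on $[0,\frac12]$ and $\alpha(s)=(1-s)^{-3}$ near $1$. It satisfies $\alpha'\le C(1+|\alpha|)^{4/3}$.

*Lemma 4:* Let $ds=(-\beta\alpha(s)+b)\,dt+d\varpi$ and $s(0)=0$. Suppose that $\beta>0$, $|b|\le\beta A$, $A\ge1$, and $\varpi$ is $\frac13$-Hölder with constant $H$. If $0<\delta\le1$ and $A\ge CH^9\beta^{-3}\delta^{-9}$, then $|\alpha(s)|\le(1+2\delta)A$.

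*Proof:* To take $\alpha(s)$ from $(1+\delta)A$ to $(1+2\delta)A$, the variable $s$ must increase by at least $c\delta A^{-1/3}$. During such a crossing its drift is at most $-\beta\delta A$. Its increase is therefore at most
$$\sup_{\tau\ge0}\big(H\tau^{1/3}-\beta\delta A\tau\big)\le H^{3/2}(\beta\delta A)^{-1/2},$$
which is too small. The negative side is symmetric. ∎

## III. PROBLEM FORMULATION

The nominal follower of order $n$ is
$$dx_{i1}=x_{i2}\,dt+dW_i,\qquad dx_{ik}=x_{i(k+1)}\,dt\quad(2\le k\le n),\tag{2}$$
with input $u_i=x_{i(n+1)}$ and output $y_i=x_{i1}$. The leader is $y_0=0$. The $W_i$ are independent standard Brownian motions, and initial states are deterministic. Lower bounds for (2) apply to every uncertain class that contains it.

For $n=1$ we also consider the uncertain follower
$$dy_i=\big(\rho_i(t)u_i+\nu_i(t)+f_i(y_i)\big)dt+dW_i.\tag{3}$$
Here $f_i$ is unknown and locally Lipschitz, and $y_0,\dot y_0$ are bounded. The unknown measurable functions $\rho_i\in[\underline\rho,1]$ and $\nu_i$ describe lost effectiveness and stuck actuators. The function $\nu_i$ is bounded, and $\underline\rho>0$ is known.

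Define the tracking errors $e_i=\mathfrak s_iy_i-y_0$, so that $e_0=0$. Follower $i$ measures
$$y_i-\operatorname{sgn}(a_{im})y_m=\mathfrak s_i(e_i-e_m)\qquad(a_{im}\ne0).$$
Write $Y_ie$ for these measurements. The map $Y_i$ is linear and involves only coordinates in $\mathcal N[i]$. Multiplying the states, input and noise of follower $i$ by $\mathfrak s_i$, we take all signs positive from now on. Our feedback laws are odd, so their implementation does not require $\mathfrak s_i$.

*Definition 3:* In a *protocol*, the followers share a random seed independent of $W$. Each may broadcast bits to its neighbors at prearranged times. There are finitely many such times in bounded intervals, and ties are ordered in advance. The input and bits of follower $i$ are arbitrary measurable causal functions of the seed, the path $Y_ie$, and earlier bits from $\mathcal N[i]$. These functions may depend on the whole graph and initial state. A protocol is *admissible* if the closed loop has a global weak solution with $E\int_0^T\|u\|^2dt<\infty$ for all $T$.

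In particular, a follower in (2) can compute its own states $x_{i2},\dots,x_{in}$. Define
$$\mathsf P=\limsup_{T\to\infty}\frac1TE\int_0^T\|u\|^2dt,\qquad \mathsf R=\limsup_{T\to\infty}\frac{\text{number of bits sent by time }T}{T}.$$

*Control Objectives:*

(a) Almost surely, $|e_i(t)|\le\epsilon$ for all $i$ and all $t\ge T_s$.

(b) The power and bit rate are as small as possible.

For (2) with $n=1$, let $\Pi(\epsilon)$ be the infimum of $\mathsf P+\mathsf R$ over admissible protocols that achieve (a).

*Remark 1:* As in [8] and [9], sensing is relative. The fuzzy approximators in [1] also take absolute outputs as arguments, and such measurements are excluded here.

## IV. CONTROLLER DESIGN

Fix widths $w_i$ attaining $\Omega_p$ and a corresponding tree. These are chosen offline. Online, each follower uses only its error relative to its parent and its own higher states. No bits are sent.

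### A. Fault-Tolerant First-Order Controller

Put $\sigma_i=\epsilon/4$ if $i^-=0$, and $\sigma_i=\epsilon w_i/4$ otherwise. Let $\xi_i$ be independent and uniform on $[-\sigma_i/2,\sigma_i/2]$. Define
$$\tilde e_i=e_i-\chi e_i(0),\qquad \zeta_i=\tilde e_i-\tilde e_{i^-}+\xi_i,\qquad\omega_i=\frac{\pi}{2\sigma_i}.$$
The controller is
$$u_i=-\bar kg_i,\qquad g_i=\omega_i\tan(\omega_i\zeta_i),\qquad\bar k=3/\underline\rho.\tag{4}$$

### B. Controller of Arbitrary Order

For a horizon $T\ge\epsilon^2$, put
$$M=\frac{2NT}{\epsilon^2},\qquad\sigma_i=\frac\epsilon2\max\Big\{w_i,\frac1N\Big\},\qquad\lambda_i=\frac{K\ln M}{\sigma_i^2},$$
where $K$ is a large constant depending only on $n$. Define $\kappa_k>0$ by $\kappa_k\kappa_{k+1}\cdots\kappa_n=\binom n{k-1}$. We use a cascade of the type introduced in [3]:
$$\begin{aligned}s_{i1}&=(e_i-e_{i^-})/\sigma_i,\\ s_{i(k+1)}&=x_{i(k+1)}/(\sigma_i\lambda_i^k)+\kappa_k\alpha(s_{ik}),\qquad 1\le k<n,\\ u_i&=-\kappa_n\sigma_i\lambda_i^n\alpha(s_{in}).\end{aligned}\tag{5}$$
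Set $s_{i(n+1)}=0$.

## V. STABILITY AND POWER ANALYSIS

*Theorem 1:* Under Assumption 1, the closed loop (3), (4) has a unique global solution and is admissible. Almost surely,
$$|e_i(t)|<\chi(t)|e_i(0)|+\epsilon\qquad\text{for all }i\text{ and }t\ge0.\tag{6}$$
Let $\bar\Delta$ bound $|\nu_i|+|f_i(y)|+|\dot y_0|$ for all $i$ and $|y|\le\sup|y_0|+\epsilon$. If each $\rho_i$ is eventually constant, then
$$\mathsf P\le C\big(\Omega_2\,\epsilon^{-2}+N^2\bar\Delta^2\big),\tag{7}$$
where $C$ depends only on $\underline\rho$.

*Proof:* **Step 1 (confinement).** The solution exists uniquely while all $|\zeta_i|<\sigma_i$. Summing along a branch then gives $|\tilde e_i|<\epsilon$. Hence
$$d\tilde e_i=b_i\,dt+dW_i,\qquad b_i=-\bar k\rho_ig_i+\Delta_i,$$
where $\Delta_i$ has a deterministic bound and $|\Delta_i|\le\bar\Delta$ after $T_s$. Put $b_0=0$.

The function $V_i=-\ln\cos(\omega_i\zeta_i)$ has first derivative $g_i$ and second derivative $\omega_i^2+g_i^2$. Since $\bar k\rho_i\ge3$, its Itô drift satisfies
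$$\mathcal LV_i\le\omega_i^2-g_i^2+\tfrac14(\Delta_i-b_{i^-})^2.\tag{8}$$
Let $\tau_j$ be the first time some $V_i$ reaches $j$. By induction on depth, (8) bounds $EV_i(t\wedge\tau_j)+E\int_0^{t\wedge\tau_j}g_i^2$ uniformly in $j$. Thus $\Pr(\tau_j\le t)\to0$. This proves global existence, admissibility and (6).

For a child $i$ of the leader, (8) also gives
$$\limsup_{T\to\infty}\frac1TE\int_0^T(g_i^2+b_i^2)\,dt\le C(\epsilon^{-2}+\bar\Delta^2).\tag{9}$$
Iterating (8) would lose a factor at each link. The next two steps avoid this loss.

**Step 2 (one stationary link).** Let $B,W$ be independent Brownian motions, $\kappa\ge3$, and $g=\omega\tan(\omega\zeta)$. Consider
$$d\zeta=-\kappa g\,dt+dW-dB,\qquad X=W-\kappa\int g\,dt,$$
with $\zeta(0)$ independent of $B,W$ and of density proportional to $\cos^\kappa(\omega\zeta)$. Then $\zeta$ is a stationary reversible diffusion with inaccessible endpoints.

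We claim that $X$ is a standard Brownian motion, as in [15], [16]. Indeed,
$$W-B=\zeta-\zeta(0)+\kappa\int g\,dt,\qquad 2X-(W+B)=\zeta-\zeta(0)-\kappa\int g\,dt.$$
Reversing $\zeta$ on $[0,T]$ turns the first process into the reversed increments of the second. Both are therefore Brownian motions of variance rate $2$. The second is a function of $\zeta$, and so is independent of $W+B$. This proves the claim.

Also, $\mathcal L\sec(\omega\zeta)\le(\omega^2-g^2)\sec(\omega\zeta)$. Hence $\sec(\omega\zeta)\exp\int(g^2-\omega^2)dt$ is a supermartingale, and
$$E\exp\int_0^Tg^2dt\le C\exp(\omega^2T).\tag{10}$$

**Step 3 (change of measure).** Label a branch $1,\dots,m$ starting next to the leader, with $m\ge2$. For $j\ge2$, put $\kappa_j=\bar k\rho_j(\infty)$ and
$$\tilde W_j=W_j+\int\big(\Delta_j+(\kappa_j-\bar k\rho_j)g_j\big)dt.$$
Then $\tilde e_j=\tilde W_j-\kappa_j\int g_j$. Thus $\zeta_m$ is obtained pathwise by feeding
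$$(\xi_2,\dots,\xi_m,\tilde e_1,\tilde W_2,\dots,\tilde W_m)$$
through a cascade of the links in Step 2.

Compare the law of these inputs with the product of the stationary initial laws and Wiener measures. Under that product law every link has a Brownian output, so (10) holds for the last link. By Lemma 2(b), the relative entropy on $[0,T]$ is at most
$$\tfrac12E\int_0^Tb_1^2dt+\tfrac12m\bar\Delta^2T+O(1),$$
where $O(1)$ is bounded in $T$. Lemma 2(b), (9) and (10) now give
$$\limsup_{T\to\infty}\frac1TE\int_0^Tg_m^2dt\le\omega_m^2+C(\epsilon^{-2}+m\bar\Delta^2).$$
Summing over the followers proves (7). ∎

*Theorem 2:* Let Assumption 1 hold and let (2) start from zero. The controller (5) is admissible, and almost surely $|e_i(t)|<\epsilon$ for all $i$ and $t\ge0$. On the design horizon,
$$\frac1TE\int_0^T\|u\|^2dt\le C\,\Omega_p\,\epsilon^{-p}\ln^{2n-1}M,$$
where $C$ depends only on $n$.

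*Proof:* By Brownian scaling, take $\epsilon=1$.

**Step 1 (a bound on every path).** Let $H$ be one plus the largest $\frac13$-Hölder constant of the $W_i$ on $[0,T]$. For each fixed $q\ge1$, $EH^q\le C_qNT^{q/6}$. Call a quantity *moderate* if it is at most $(KMH)^C$.

We work up to the first exit of some $s_{ik}$ from $(-1,1)$. With $x_{02}=W_0=0$,
$$\sigma_i\,ds_{i1}=(x_{i2}-x_{i^-2})\,dt+d(W_i-W_{i^-}),\qquad x_{i2}=\sigma_i\lambda_i\big(s_{i2}-\kappa_1\alpha(s_{i1})\big).$$
Suppose that $|x_{i^-2}|\le X$, where $X$ exceeds a suitable moderate threshold. Apply Lemma 4 with $\delta=1/N$, $\beta=\kappa_1\lambda_i$ and $A=(X+\sigma_i\lambda_i)/(\kappa_1\sigma_i\lambda_i)$. This gives
$$|x_{i2}|\le\sigma_i\lambda_i+(1+2/N)(X+\sigma_i\lambda_i)\le(1+3/N)X.$$
The total factor along a branch is at most $\exp3$. Hence all $x_{i2}$ and $\alpha(s_{i1})$ are moderate, and so are the Hölder constants of $s_{i1}$ and $\alpha(s_{i1})$.

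For $2\le k\le n$,
$$ds_{ik}=\lambda_i\big(s_{i(k+1)}-\kappa_k\alpha(s_{ik})\big)dt+\kappa_{k-1}\,d\alpha(s_{i(k-1)}).$$
Lemma 4 and induction on $k$ show that $\alpha(s_{ik})$ and its Hölder constant are moderate. Thus no exit occurs and $\|u\|$ is moderate. The same argument applies on any longer finite interval. Summing $|e_i-e_{i^-}|<\sigma_i$ along branches gives the precision.

**Step 2 (typical paths).** Consider the linear system obtained by replacing $\alpha(s)$ with $s$. By the choice of $\kappa_k$, the process $R_i=\int x_{i2}dt$ satisfies $(d/dt+\lambda_i)^nR_i=\lambda_i^n(e_{i^-}-W_i)$. In transfer-function form,
$$e_i=G_ie_{i^-}+(1-G_i)W_i,\qquad G_i(z)=(1+z/\lambda_i)^{-n}.$$
On the imaginary axis, $|1-G_i|^2\le C_0(1-|G_i|^2)$ with $C_0=C_0(n)$. Since $e_{i^-}$ does not depend on $W_i$, induction bounds the squared norm of the transfer row from $W$ to $e_i$ by $C_0$.

Now $e_i-e_{i^-}=(G_i-1)(e_{i^-}-W_i)$ and $x_{i(k+1)}=z^kG_i(e_{i^-}-W_i)$. Parseval's identity gives, at every time,
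$$E(e_i-e_{i^-})^2\le C/\lambda_i,\qquad Ex_{i(k+1)}^2\le C\lambda_i^{2k-1}\quad(1\le k\le n).$$
Thus each $s_{ik}$ has variance at most $C/(K\ln M)$. Its mean-square increments are at most $(KM)^C|t-t'|$. For large $K$, Lemma 2(d) shows that all $|s_{ik}|\le\frac12$ on $[0,T]$, except with probability at most $nNM^{-cK}$.

Outside this exceptional event, the linear and nonlinear systems coincide. By Step 1 and the Cauchy–Schwarz inequality, the exceptional event contributes at most $(KM)^CM^{-cK/2}$ to the power. This is at most $1$ for large $K$. The power is therefore at most $1+C\sum_i\lambda_i^{2n-1}$, which gives the claim. ∎

## VI. FUNDAMENTAL LIMITS

Fix an admissible protocol for (2), and a time $t$ at which $\max_j|e_j(t)|\le\epsilon$ almost surely. The idea is that a cheap protocol can hold only a few followers rigid. Across the others, the noise can tilt the network in a way that no follower rules out.

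### A. Local Description of the Possible Paths

An *outcome* consists of the seed, the bits sent by time $t$, and the path $e$ on $[0,t]$. Let $\mathbb P$ be its closed-loop law. Under the reference law $\mathbb Q$, the seed keeps its law, the bits are fair coins, and $e$ is a Brownian motion from $e(0)$, all independently.

The protocol defines $u_i$ and $v_i=x_{i2}$ as functions of the outcome. Let $A_i$ be the event that $\int_0^tu_i^2<\infty$ and that each of the $B_i$ bits of follower $i$ is the one prescribed. This event depends on $e$ only through $Y_ie$. Put
$$Z=\prod_iZ_i,\qquad Z_i=2^{B_i}1_{A_i}\exp\Big(\int_0^tv_i\,de_i-\frac12\int_0^tv_i^2ds\Big).$$
The factor $Z_i$ involves only the seed, the bits and the paths in $\mathcal N[i]$.

*Lemma 5:* We have $d\mathbb P=Z\,d\mathbb Q$. For any protocol, admissible or not, $E_{\mathbb Q}Z\le1$. The latter also holds if some bits are replaced by fair coins, with their tests and factors $2$ omitted from $Z$.

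*Proof:* Treat any coins as part of the seed. Given the seed and the path, exactly one bit string is consistent with the protocol. Summing over strings cancels the powers of $2$ and reduces the claim to a causal drift without bits.

Set this drift to zero once $\int\|u\|^2$ reaches $j$. The truncated drift has bounded energy. By Girsanov's theorem [17], its equation has a unique law, whose density is the stochastic exponential. On $\{\int_0^t\|u\|^2<j\}$ this density agrees with $Z$. On the same event the law agrees with $\mathbb P$ when the protocol is admissible. Let $j\to\infty$. ∎

Since $Z>0$ on $\bigcap_iA_i$, the event
$$\mathcal O=\bigcap_iA_i\cap\Big\{\max_j|e_j(t)|>\epsilon\Big\}\quad\text{has }\ \mathbb Q(\mathcal O)=0.\tag{11}$$

### B. Tilting the Network

Fix sets $S_1,\dots,S_m\subseteq\mathbb V$ with pairwise disjoint $S_k^+$, and window lengths $h_k\in(0,t]$. Define
$$J(S,h)=h^{2n-2}\sum_{i\in S^+}E\int_{t-h}^tu_i^2ds+B(S,h),$$
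where $B(S,h)$ counts the bits sent from $S^+$ during $(t-h,t]$.

*Definition 4:* Let $F_k\subseteq S_k$. A *tilt* for $(F_k)$ is a family of vectors $\phi_k\in R^N$ such that, for every $k$ and every follower $i$, one of the following holds:

(i) $Y_i\phi_k=0$;

(ii) $\mathcal N[i]\subseteq S_k\setminus F_k$, and $Y_i\phi_k=Y_i\psi$ for some $\psi$ supported in $\mathcal N[i]$ with $\|\psi\|\le1$.

The family $(F_k)$ is *blocking* if every tilt satisfies
$$\sum_k\sqrt{h_k}\,\phi_k(j)\le2\epsilon\qquad\text{for all }j\in\mathbb V.\tag{12}$$

*Lemma 6:* There is a random blocking family with $E|F_k|\le CJ(S_k,h_k)$ for every $k$.

*Proof:* **Step 1 (entropy of a window).** Consider one pair $(S,h)$. Its *variables* are the increment paths
$$\varpi_j=\big(e_j(s)-e_j(t-h)\big)_{t-h\le s\le t},\qquad j\in S.$$
Call the rest of the outcome the *background*.

Let $\bar v_i$ be the drift that results from setting $u_i=0$ after $t-h$. It is zero for $n=1$, and otherwise a polynomial determined by the background. Given the background, let $\mathbb G$ be the law under which the $\varpi_j$ are independent Brownian motions with drifts $\bar v_j$. Consider the events
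$$A_i\quad(i\in S^+),\qquad\{|e_j(t)|\le\epsilon\}\quad(j\in S).\tag{13}$$
Let $E_*$ be their intersection and $q=\mathbb G(E_*)$. Since $\mathbb P(E_*)=1$, $\mathbb P\ll\mathbb Q$, and $\mathbb G$ is equivalent to Wiener measure, $q>0$ holds $\mathbb P$-almost surely. We claim that
$$E_{\mathbb P}\ln(1/q)\le J(S,h).\tag{14}$$

Modify the protocol so that, during $(t-h,t]$, followers in $S^+$ apply zero input and send fair coins. Its likelihood factors as $Z^0=Z'Z''$. Here $Z''$ is the density of $\mathbb G$ with respect to Wiener measure. The factor $Z'$ depends only on the background, because no follower outside $S^+$ senses $S$. By Lemma 5,
$$E_{\mathbb P}\frac{Z^0}{Zq}\le E_{\mathbb Q}\Big[\frac{Z'Z''1_{E_*}}q;\ q>0\Big]\le E_{\mathbb Q}Z'=E_{\mathbb Q}Z^0\le1.$$
Using $\ln x\le x-1$, we obtain
$$E_{\mathbb P}\ln\frac1q\le E_{\mathbb P}\ln\frac Z{Z^0}=\frac12\sum_{i\in S^+}E\int_{t-h}^t(v_i-\bar v_i)^2ds+B(S,h)\ln2.$$
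On the window, $v_i-\bar v_i$ is the $(n-1)$-fold integral of $u_i$. Each integration has $L^2$ operator norm at most $h$. This proves (14).

**Step 2 (null sets).** Now let the background exclude the variables of all $m$ pairs. Since the $S_k^+$ are disjoint, the law $\mathbb G_k$ and the events (13) of one pair do not involve the variables of another. Thus each $q_k$ is a function of this common background.

For each of the finitely many nonblocking families, fix a tilt violating (12), and define
$$\theta(s)=\sum_k\frac{\max\{s-t+h_k,0\}}{\sqrt{h_k}}\,\phi_k.$$
By (11) and Lemma 2(a), each event $\{e+\theta\in\mathcal O\}$ is $\mathbb Q$-null. Here the shift leaves the seed and bits unchanged. By Fubini's theorem, $\mathbb P$-almost every background has the following properties:

- all these events are null under $\bigotimes_k\mathbb G_k$;
- every $q_k$ is positive;
- $A_i$ holds for $i\notin\bigcup_kS_k^+$, and $|e_j(t)|\le\epsilon$ for $j\notin\bigcup_kS_k$.

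Fix such a background.

**Step 3 (freezing and shifting).** Apply Lemma 3 to (13) for each $k$, with $\eta=(12\Lambda^2)^{-2}$. This gives sets $F_k$ with
$$|F_k|\le C\ln(1/q_k).\tag{15}$$
It also gives a set of frozen values of positive probability, conditionally on which every event in (13) fails with probability at most $\eta$.

Suppose that $(F_k)$ is not blocking, and let $\theta$ be its shift from Step 2. Condition on such frozen values. The bad events are
$$\{e+\theta\notin A_i\}\quad\Big(i\in\bigcup_kS_k^+\Big),\qquad\{|e_j(t)|>\epsilon\}\quad\Big(j\in\bigcup_kS_k\Big).$$
For a given $i$, case (i) of Definition 4 holds for all $k$ except possibly one. If there is no exception, the shift does not affect $A_i$. Otherwise, case (ii) shows that it acts on $A_i$ as a shift of unfrozen variables with energy at most $1$. By Lemma 2(a), every bad event has probability at most $2\sqrt\eta$.

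Each bad event involves at most $\Lambda$ variables, and each variable occurs in at most $\Lambda+1$ events. Since $3\cdot2\sqrt\eta\cdot\Lambda(\Lambda+1)\le1$, Lemma 2(c) shows that with positive probability none occurs.

In that case $e+\theta\in A_i$ for every $i$, while $|e_j(t)|\le\epsilon$ for every $j$. Since $\theta_j(t)>2\epsilon$ for some $j$, we get $e+\theta\in\mathcal O$. Integrating over the frozen values contradicts Step 2.

Hence a blocking family satisfying (15) exists almost surely. Choose the first one in a fixed list, which is a measurable choice, and apply (14). ∎

### C. Main Results

*Theorem 3:* Let Assumption 1 hold, and consider any admissible protocol for (2). Let $r\ge1$ be an integer and $h=64\Lambda\epsilon^2/r^2$. If $\max_j|e_j(t)|\le\epsilon$ almost surely at a time $t\ge h$, then
$$J(\mathbb V,h)\ge c\,\gamma_r.\tag{16}$$
Consequently, objective (a) implies
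$$(\epsilon/r)^{4n-2}\,\mathsf P+(\epsilon/r)^2\,\mathsf R\ge c\,\gamma_r\qquad\text{for all }r.\tag{17}$$

*Proof:* Use the single pair $(\mathbb V,h)$. By Lemma 6, it suffices to show that every blocking set $F$ satisfies $\gamma_r\le2\Lambda^2|F|$.

Give an edge length $0$ if it has an endpoint in $F^+$, and length $1$ otherwise. At most $\Lambda^2|F|$ edges have length $0$. Let $\delta(j)$ be the resulting distance from the leader.

The vector $\phi=\delta/(2\sqrt\Lambda)$ is a tilt. Indeed, case (i) holds for $i\in F^+$. For $i\notin F^+$, case (ii) holds with $\psi=\phi$ on $\mathcal N[i]$ if $i$ is adjacent to the leader, and with $\psi=\phi-\phi(i)$ on $\mathcal N[i]$ otherwise. Thus (12) gives $\delta(j)\le r/2$ for every $j$.

Fix a shortest-path tree for these lengths. Let $K$ be the set of followers that have a descendant $r-1$ generations below, with $K=\mathbb V$ if $r=1$. Then $K$ is an $r$-backbone.

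Join each nonleaf follower to a child of greatest height. This splits the followers into disjoint downward paths ending at leaves. A path that meets $K$ contains $\ell\ge r$ followers. Their $\ell$ parent edges lie on one shortest path from the leader, so at least $\ell-r/2\ge\ell/2$ of them have length $0$. Hence $|K|\le2\Lambda^2|F|$, which proves (16). Summing (16) over consecutive windows gives (17). ∎

*Corollary 1:* Let Assumption 1 hold with mutual sensing.

(a) For $n=1$,
$$c\,\Gamma_2\le\epsilon^2\,\Pi(\epsilon)\le C\,\Gamma_2\ln^3(2D).$$

(b) For any $n$, let (2) start from zero and let $T\ge64\Lambda\epsilon^2$. Consider admissible protocols that send no bits and keep all $|e_i|\le\epsilon$ on $[0,T]$ almost surely. The infimum of their mean power on $[0,T]$ lies between
$$c\,\Gamma_p\,\epsilon^{-p}\qquad\text{and}\qquad C\,\Gamma_p\,\epsilon^{-p}\ln^{6n-2}(2NT/\epsilon^2).$$

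*Proof:* The lower bounds follow from (17), and from (16) summed over $\lfloor T/h\rfloor$ windows. The upper bounds follow from Lemma 1(b), Theorem 1 with $\bar\Delta=0$ and $\underline\rho=1$, and Theorem 2. ∎

The design in [1] is built on the summed neighborhood error. Observing only this sum can be far more expensive.

*Theorem 4:* Let Assumption 1 hold with mutual sensing and weights $\pm1$. Let $N_0$ followers sense the leader. Suppose that follower $i$ measures only
$$z_i=\sum_{m=0}^N|a_{im}|\big(y_i-\operatorname{sgn}(a_{im})y_m\big).$$
Then every admissible protocol for (2) that achieves objective (a) satisfies
$$(N_0\epsilon/N)^{4n-2}\,\mathsf P+(N_0\epsilon/N)^2\,\mathsf R\ge cN.$$

*Proof:* Lemma 6 uses only the linearity and locality of $Y_i$. It therefore applies with $Y_ie=\sum_m|a_{im}|(e_i-e_m)$. These rows form the grounded Laplacian $Y$, which is invertible.

Take $h=(4N_0\epsilon/N)^2$ and a blocking set $F$ for $(\mathbb V,h)$. Then $\phi=Y^{-1}1_{\mathbb V\setminus F^+}$ is a tilt, with $\psi=1_{\{i\}}/Y_{ii}$ in case (ii). Summing the rows of $Y$ and using (12),
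$$N-|F^+|=\sum_{i:\,a_{i0}\ne0}\phi(i)\le\frac{2N_0\epsilon}{\sqrt h}=\frac N2.$$
Thus $|F|\ge N/(2\Lambda)$. Apply Lemma 6 and sum over windows. ∎

*Remark 2:* Inequality (16) uses the precision requirement at one instant only. No choice of settling time or performance function can evade it.

## VII. EXAMPLES

*Lattice Example:* Let the followers be $\{0,\dots,L-1\}^d$, with $L\ge2$ and $N=L^d$. Each senses its nearest neighbors with a smaller coordinate, and possibly its other nearest neighbors. Only the origin senses the leader. The signs satisfy Assumption 1 and are otherwise arbitrary.

*Theorem 5:* For first-order agents on this lattice, the following orders hold, with constants depending only on $d$. The upper bounds are attained without sending bits.

| Dimension | $\epsilon^2\,\Pi(\epsilon)/N$ |
|---|---|
| $d=1$ | $N^2$ |
| $d=2$ | $N^{1/2}$ |
| $d=3$ | between $\ln^2N$ and $\ln^3N$ |
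| $d\ge4$ | $1$ |

*Proof:* **Step 1 (upper bounds).** For $1\le2^k\le L$, let $K_k$ consist of the points with at least $d-1$ coordinates divisible by $2^k$. Then $|K_k|\le CN2^{-k(d-1)}$. Decreasing coordinates one at a time leads from a point of $2^k\mathbb Z^d$ to a point of $2^{k+1}\mathbb Z^d$, in at most $d2^k$ steps within $K_k$. The last such piece ends at the origin. By (1),
$$\Omega_p\le CN\Big(\sum_{1\le2^k\le L}2^{k(p+1-d)/(p+1)}\Big)^{p+1}.\tag{18}$$
For $p=2$, Theorem 1 gives all four upper bounds.

**Step 2 (lower bounds for $d\ne3$).** Some follower is at distance at least $L$ from the leader. Hence $\gamma_r\ge L/2$ for $r=\lceil L/2\rceil$, and
$$\Gamma_p\ge\max\{N,(L/2)^{p+1}\}.\tag{19}$$
Apply Theorem 3.

**Step 3 (lower bound for $d=3$).** By (19), we may assume $L\ge16$. Consider a protocol achieving objective (a), with $\bar P=(\mathsf P+\mathsf R)/N\in(0,\infty)$. Choose a follower $j_*$ uniformly among those with $\|j_*\|_1\ge L$. These are at least half of all followers.

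Let $m=\lfloor\log_4L\rfloor-1$. For $1\le k\le m$ and a small constant $\eta_0$, put
$$r_k=4^k,\qquad S_k=\{j:r_k\le\|j-j_*\|_1\le2r_k\},\qquad h_k=\frac{\eta_0}{\bar Pr_k^2}.$$
The sets $S_k^+$ are disjoint and avoid the origin. Let $(F_k)$ be the blocking family from Lemma 6.

Call an integer $s$ *free for $k$* if $[s-1,s+2]$ lies in $[r_k,2r_k]$ and contains no distance $\|j-j_*\|_1$ with $j\in F_k$. At least $r_k/2-4|F_k|$ integers are free. Define
$$\phi_k(j)=\tfrac13\,\big|\{s\text{ free for }k:\ s\ge\|j-j_*\|_1\}\big|.$$
If $Y_i\phi_k\ne0$, then $\|i-j_*\|_1\in\{s,s+1\}$ for a free $s$. Case (ii) of Definition 4 then holds with $\psi=\phi_k-\phi_k(i)$ on $\mathcal N[i]$. So $(\phi_k)$ is a tilt. Inequality (12) at $j_*$ and Lemma 6 give
$$\sum_k\sqrt{h_k}\,\big(r_k/2-CJ(S_k,h_k)\big)\le6\epsilon.$$

Average over $j_*$ and over $t$ in a long interval. A given follower belongs to $S_k^+$ for at most $Cr_k^3$ choices of $j_*$. The limiting average of $J(S_k,h_k)$ is therefore at most $Cr_k^3h_k\bar P=C\eta_0r_k$. For small $\eta_0$, we obtain $m\sqrt{\eta_0/\bar P}\le24\epsilon$. Thus $\bar P\ge c\,\epsilon^{-2}\ln^2N$. ∎

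For order $n$, take the finite-horizon problem of Corollary 1(b) on this lattice. By (18), (19) and Theorems 2 and 3, the power per follower is $\epsilon^{-p}\max\{1,L^{4n-1-d}\}$ up to logarithmic factors. Polynomial growth therefore stops at dimension $4n-1$.

*Practical Example:* For a string of $N$ velocity-controlled vehicles, the least power per vehicle has order $N^2/\epsilon^2$. It is attained by giving every gap after the first a funnel of width proportional to $\epsilon/N$. Rear sensors, memory and adaptation cannot improve this order. Reducing the power below it requires order $N^2/\epsilon^2$ clocked bits per vehicle per unit time.

## VIII. CONCLUSIONS

For noisy integrator networks with bounded degree and mutual relative sensing, the power needed for almost sure precision is determined up to logarithmic factors by the backbone sizes $\gamma_r$. The lower bound covers all causal protocols with clocked messages, and local funnels on a suitable tree nearly attain it. For higher-order agents, the matching upper bound is proved on finite horizons from zero initial state.

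The logarithmic gaps remain open, including one factor $\ln N$ in dimension three. We have also not matched the bounds for general one-way sensing graphs, or treated guarantees that allow a positive failure probability.
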